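\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}

\def\<{\langle}
\def\>{\rangle}
\def\cX{{\cal X}}
\def\cE{{\cal E}}
\def\E{{\mathbb E}}
\def\ind{{\mathbb I}}
\def\ve{\varepsilon}
\def\Ball{{\sf B}}
\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}

\begin{document}

\title{Inequalities between Length and Time Scales\\ in Glassy Systems:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For local, permissive and reversible spin dynamics on graphs of bounded
degree, Montanari and Semerjian bounded the correlation time of a spin from
below by a multiple of its point-to-set correlation length, and from above by
an exponential of the correlation volume. We give short proofs that use no
coupling and no auxiliary dynamics. Both bounds are obtained with the original
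constants under the condition that they impose for the lower bound: the length
must exceed $\log_2(2/\ve)$, where $\ve$ is the correlation threshold.

Their upper bound was stated without this condition. In that form it is false,
as we show on a system of eight spins. We prove that it holds without the
condition, at the same exponential rate, if the prefactor $\log(4/\ve)$ is
replaced by $2/\ve$.
\end{abstract}

\section{Introduction}

The relaxation time of a glass former can grow by many orders of magnitude
while its two-point correlations barely change. Montanari and Semerjian
\cite{MS} related this growth to a different static quantity, the distance
$\ell$ over which a spin remains correlated with the \emph{set} of all farther
spins (see also \cite{BB}). In dimension $d$, their bounds on the correlation
time $\tau$ have the form
\begin{equation}
\ell\lesssim\tau\le\exp\{O(\ell^d)\}\, .
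\end{equation}
On a general graph, the volume of a ball of radius $\ell$ takes the place of
$\ell^d$.

The argument of \cite{MS}, which is also the one reviewed in \cite{FS},
compares the dynamics with two other processes. For the lower bound it is
coupled to a copy frozen outside a ball, and the result is then translated
between three measures of spatial correlation. For the upper bound one
constructs a dynamics with time-dependent boundary conditions, and controls it
by a second coupling.

Here we dispense with all of these objects and follow a single function, the
expected value $P_tf$ at time $t$ of a one-spin observable $f$. For the lower
bound, let $F$ be an observable outside a ball around the spin. Updates inside
the ball fix $F$, and updates outside it fix the evolving observable until the
latter has spread that far. Their covariance is therefore conserved up to that
moment. For the upper bound, the Dirichlet form of $P_tf$ is $O(1/t)$, so at
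large times $P_tf$ hardly changes if the spins in the ball are overwritten by
fixed values. What is left is a function of the exterior, and its covariance
with $f$ is small by the definition of $\ell$.

One part of the original statement cannot be kept. When the correlation volume
is smaller than a logarithm of the threshold $\ve$, the prefactor given in
\cite{MS} for the upper bound can be too small. We exhibit a counterexample
and supply a valid prefactor. The physical conclusions of \cite{MS}, which
concern fixed $\ve$, are unaffected.

Our ingredients have well known antecedents.
$(i)$ Counting chains of clock rings is the combinatorial step of disagreement
percolation \cite{vdB,BKMP,HS}, and we share it with \cite{MS}. The other
close predecessor of our lower bound is \cite[Theorem 1.5]{BKMP}, where this
count is combined with a coupling and the Cauchy--Schwarz inequality.
$(ii)$ Tracing the dependence of an observable backwards in time is standard,
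see for instance \cite{LS}. Absorbing local operators into a vector that they
fix is familiar from light-cone arguments for quantum spin systems \cite{AALV}.
$(iii)$ Lemma \ref{lemma:Reset} below is a canonical path estimate
\cite{JS,DS,BKMP}, written as a telescoping sum.
$(iv)$ The principle that a small Dirichlet form forces local equilibrium,
however slow the global relaxation, is classical in hydrodynamic limits
\cite{GPV}. Recent uses of it include \cite{CWZZ,LMRRW,CR}.
We have not seen this principle applied to the theorem of \cite{MS}, nor the
counterexample. No result from the cited papers is used in our proofs.

Section \ref{sec:Def} fixes the setting and states the theorem, and Section
\ref{sec:Example} describes the counterexample. The two bounds are proved in
Sections \ref{sec:Lower} and \ref{sec:Upper}, which can be read directly after
Section \ref{sec:Def}. Appendix \ref{app:Thin} recovers the original prefactor
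in one remaining case, that of a ball which is nearly a path. Appendix
\ref{app:Example} verifies the counterexample.

\section{Definitions and main result}
\label{sec:Def}

The setting is that of \cite[Section 2]{MS}.

\subsection{Graphical models}

Consider a finite factor graph with set of sites $V$, in which every site and
every function node has degree at most $\Delta\ge1$. Two distinct sites are
\emph{neighbors} if they share a function node, so a site has at most
$\Delta^2$ neighbors. Let $d_{ij}$ be the resulting graph distance and
$\Ball_i(r)=\{j:\,d_{ij}\le r\}$. Spins take values in a finite set $\cX$ with
$|\cX|\ge2$. For $x\in\cX^V$ we write $x_U$ for the restriction to
$U\subseteq V$, and $x_{\sim i,r}$ for the restriction to
$V\setminus\Ball_i(r)$. The equilibrium distribution is
\begin{equation}
\mu(x)=\frac1Z\prod_a\psi_a(x_{\partial a})\prod_{j\in V}\psi_j(x_j)\, ,
\end{equation}
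where the weights are non-negative and $\partial a$ is the set of sites
attached to the function node $a$. It has the Markov property: the law of
$x_U$ given the other spins depends only on those at distance one from $U$.

All functions are considered on the support of $\mu$. We write
$\<\,\cdot\,\>$, $\Var$ and $\Cov$ for mean, variance and covariance under
$\mu$, and $\|h\|=\<h^2\>^{1/2}$.

\subsection{Glauber dynamics}

The sites carry independent Poisson clocks of rate one. At a ring of site $j$,
the configuration $x$ becomes $x^{j,\xi}$ (the spin at $j$ is set to $\xi$)
with probability $\kappa_j^x(\xi)$. We assume:
\begin{itemize}
\item \emph{Detailed balance.}
$\mu(x)\kappa_j^x(x'_j)=\mu(x')\kappa_j^{x'}(x_j)$ whenever $x$ and $x'$ agree
off $j$.
\item \emph{Locality.} $\kappa_j^x$ depends only on the spins in $\Ball_j(1)$.
\item \emph{Permissivity.} There are states $x_j^*\in\cX$ and a constant
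$\kappa_0>0$ with $\kappa_j^x(x_j^*)\ge\kappa_0$ for all $j$ and $x$.
\end{itemize}
The dynamics is irreducible on the support of $\mu$, since it is reversible
and $x^*$ can be reached from everywhere.

An update at $j$ acts on functions as
$K_jh(x)=\sum_\xi\kappa_j^x(\xi)h(x^{j,\xi})$. This operator fixes every
function that does not depend on $x_j$. By detailed balance it is self-adjoint
in $L^2(\mu)$ and preserves means. The semigroup of the dynamics is
$P_t=e^{-tH}$ with $H=\sum_j(1-K_j)$. Its Dirichlet form is
$\cE(h)=\<h\,Hh\>=\sum_j\cE_j(h)$, where
\begin{equation}
\cE_j(h)=\frac12\sum_{x,\xi}\mu(x)\,\kappa_j^x(\xi)
\big[h(x^{j,\xi})-h(x)\big]^2\, .\label{eq:Dirichlet}
\end{equation}

\subsection{The two scales and their relation}

The equilibrium autocorrelation of an observable $f$ is
$C^f(t)=\Cov(f,P_tf)$. Expanding $f$ in eigenfunctions of $H$ gives
$C^f(t)=\sum_lB_le^{-\lambda_lt}$ with $B_l\ge0$ and $\lambda_l>0$. The same
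expansion, together with $\lambda e^{-\lambda t}\le1/(et)$, gives
\begin{equation}
\Var(P_tf)=C^f(2t)\, ,\qquad
\cE(P_tf)=\sum_lB_l\lambda_le^{-2\lambda_lt}\le\frac{C^f(t)}{et}\, .
\label{eq:Spectral}
\end{equation}

The spatial and temporal correlation functions of a site $i$ are
\begin{equation}
G_i(r)=\sup_{f,F}|\Cov(f,F)|\, ,\qquad C_i(t)=\sup_fC^f(t)\, ,
\end{equation}
where $f=f(x_i)$ and $F=F(x_{\sim i,r})$ range over functions with
$|f|,|F|\le1$. The correlation length $\ell_i(\ve)$ is the least integer
$\ell\ge0$ such that $G_i(r)\le\ve$ for all $r\ge\ell$. The correlation time
$\tau_i(\ve)$ is the least $\tau\ge0$ such that $C_i(t)\le\ve$ for all
$t\ge\tau$. Both are finite.

\begin{thm}\label{thm:Main}
Assume detailed balance, locality and permissivity. Fix a site $i$ and
$0<\ve<1$, and put $n=|\Ball_i(\ell_i(\ve/2))|$,
\[
A=\log\frac4\ve\, ,\qquad C_1=\frac1{2e\Delta^2}\, ,\qquad
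C_2=-\log\big(\kappa_0(1-e^{-1})\big)\, .
\]
{\rm(a)} If
\begin{equation}
\ell_i(|\cX|\sqrt{2\ve})>\log_2(2/\ve)\, ,\label{eq:Cond}
\end{equation}
then
\begin{equation}
C_1\,\ell_i(|\cX|\sqrt{2\ve})\le\tau_i(\ve)\le A\,e^{C_2n}\, .\label{eq:Main}
\end{equation}
{\rm(b)} Whether or not {\rm(\ref{eq:Cond})} holds,
\begin{equation}
\tau_i(\ve)\le\frac{4n}{e\ve}\,\kappa_0^{-n}\le\frac2\ve\,e^{C_2n}\, ,
\label{eq:General}
\end{equation}
and the upper bound in {\rm(\ref{eq:Main})} is valid as soon as $n\ge2.2\,A$.
\end{thm}

Theorem 1 of \cite{MS} asserts (\ref{eq:Main}) with these same constants and
an extra term $+1$ on the right, but it requires (\ref{eq:Cond}) only for the
lower bound. Thus the one case of their statement that we do not recover is
the upper bound when (\ref{eq:Cond}) fails and also $n<2.2\log(4/\ve)$. For
the value $\ve=0.01$ suggested in \cite{MS}, this concerns balls of at most
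$13$ sites. Proposition \ref{propo:Example} shows that, for small $\ve$, their
statement does fail in this case.

\subsection{Remaining problems}

Our counterexample excludes an unconditional bound with prefactor
$O(\log(1/\ve))$ and constants depending only on $\kappa_0$. We do not
determine whether the order $1/\ve$ in (\ref{eq:General}) is optimal. The
example also uses the freedom in the choice of rates, and it does not decide
whether a logarithmic prefactor always suffices for the heat-bath rule.

\section{An example: a free spin with a slow tail}
\label{sec:Example}

Take $m+1$ spins with values $\pm1$, where $m\ge2$: a spin $\sigma$ at a site
$i$, and $y=(y_1,\dots,y_m)$. A single function node is attached to all of
them. Its weight is $2^m-1$ if $y=(+1,\dots,+1)$ and $1$ otherwise, and there
are no site weights. Under $\mu$, the spin $\sigma$ is uniform and independent
of $y$.

Let $\nu$ be the law of $y$. The heat-bath dynamics for $\nu$ resamples each
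$y_j$ at rate one from its conditional law; call its generator $-H'$. Let
$\lambda$ be the smallest positive eigenvalue of $H'$, and $\phi(y)$ a
corresponding eigenfunction with $\max|\phi|=1$. We define a dynamics for
$(\sigma,y)$ as follows.
\begin{itemize}
\item At a ring of $y_j$, perform the heat-bath update with probability
$a_\sigma$, where $a_+=1$ and $a_-=1/2$. Otherwise do nothing.
\item At a ring of $\sigma$, flip it with probability
$1/(3+\phi(y))\in[1/4,1/2]$.
\end{itemize}
Both moves satisfy detailed balance. They are local because all sites are
neighbors. A heat-bath update yields $+1$ with probability at least $1/2$, so
permissivity holds with $x_j^*=+1$ and $\kappa_0=1/4$.

\begin{propo}\label{propo:Example}
In this model $\ell_i(\ve)=0$ for every $\ve>0$, while
\[
\liminf_{\ve\to0}\frac{\tau_i(\ve)}{\log(4/\ve)}\ge\frac{2^{m-1}}m\, .
\]
\end{propo}

The proof is in Appendix \ref{app:Example}. Here $n=1$, so the bound
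$\tau_i(\ve)\le1+Ae^{C_2n}$ would make the left side at most
$4/(1-e^{-1})<6.4$. For $m=7$ the right side is $64/7>9$.

The step that fails in \cite[Section 6]{MS} is the conditioning on the whole
trajectory outside the ball. The conditional law of the interior is identified
there with the dynamics driven by that trajectory. However, the exterior rates
depend on the interior spins, so the trajectory also carries information about
them. In our example, the speed at which $y$ moves is evidence about $\sigma$.

\section{Proof of the lower bound in Theorem \ref{thm:Main}}
\label{sec:Lower}

Fix $r$, $t$, and functions $f(x_i)$ and $F(x_{\sim i,r})$ with $|f|,|F|\le1$.
List the sites that ring during $[0,t]$, with repetitions, from the latest
ring to the earliest: $j_1,\dots,j_m$. Put $f_0=f$ and $f_k=K_{j_k}f_{k-1}$.
Then $|f_k|\le1$ and $P_tf=\E f_m$, where $\E$ averages over the clocks.

Mark the site $i$ and read the list in order. Call an entry \emph{active} if
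its site is already marked, and in that case mark all the neighbors of that
site. By locality and induction, $f_k$ depends only on the sites marked after
$k$ steps, and $f_k=f_{k-1}$ if the $k$-th entry is not active. On the other
hand, if $j_k\in\Ball_i(r)$ then $K_{j_k}F=F$, whence
\[
\Cov(F,f_k)=\Cov(K_{j_k}F,f_{k-1})=\Cov(F,f_{k-1})\, .
\]
Therefore $\Cov(F,f_m)=\Cov(F,f)$ unless some active entry lies outside
$\Ball_i(r)$. Let $p$ be the probability of this exception.

Every active entry at a site other than $i$ is preceded in the list by an
active entry at a neighboring site. In the exceptional case the list thus
contains, as a subsequence, a walk from $i$ to the outside of the ball. There
are at most $\Delta^{2r}$ choices for the first $r+1$ sites of this walk.
Waiting, backwards in time, for $r+1$ prescribed clocks to ring one after the
other takes a sum of $r+1$ independent exponential times of mean one. Hence
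$p\le\Delta^{2r}t^{r+1}/(r+1)!$.

All the covariances above lie in $[-1,1]$, so averaging over the clocks gives
$|\Cov(F,f)|\le|\Cov(F,P_tf)|+2p$. By Cauchy--Schwarz, (\ref{eq:Spectral}) and
$k!\ge(k/e)^k$, we obtain
\begin{equation}
G_i(r)\le\sqrt{C_i(2t)}+2\left(\frac{e\Delta^2t}{r+1}\right)^{r+1}.
\label{eq:Lower}
\end{equation}

Now let $\ell=\ell_i(|\cX|\sqrt{2\ve})$ satisfy (\ref{eq:Cond}), and take
$r=\ell-1$ and $t=\tau_i(\ve)/2$. By minimality of $\ell$, the left side of
(\ref{eq:Lower}) exceeds $|\cX|\sqrt{2\ve}>2\sqrt\ve$. If we had
$\tau_i(\ve)\le\ell/(e\Delta^2)$, the right side would be at most
$\sqrt\ve+2^{1-\ell}<\sqrt\ve+\ve<2\sqrt\ve$. So
$\tau_i(\ve)>\ell/(e\Delta^2)=2C_1\ell$, which is twice the bound claimed.
\qed

\section{Proof of the upper bound in Theorem \ref{thm:Main}}
\label{sec:Upper}

For $U\subseteq V$, let $S_Uh(x)=h(x_U^*,x_{V\setminus U})$, and write
$S_j=S_{\{j\}}$. This is well defined, because setting a spin to $x_j^*$ is an
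allowed move and so preserves the support of $\mu$.

\begin{lemma}\label{lemma:Reset}
For every $U\subseteq V$ and every function $h$,
\[
\|S_Uh\|^2\le\kappa_0^{-|U|}\|h\|^2\, ,\qquad
\|h-S_Uh\|^2\le\Big(\sum_{k=1}^{|U|}\kappa_0^{-k}\Big)\sum_{j\in U}\cE_j(h)\, .
\]
\end{lemma}
\begin{proof}
Permissivity gives $\kappa_0(S_jh)^2\le K_j(h^2)$ pointwise. Taking means, we
get $\kappa_0\|S_jh\|^2\le\|h\|^2$, and the first claim follows by iteration.

In (\ref{eq:Dirichlet}), keep only the moves to $x_j^*$ and their reverses,
which contribute equally by detailed balance. This gives
$\kappa_0\|h-S_jh\|^2\le\cE_j(h)$. Number the sites of $U$ as $1,\dots,|U|$.
Since $h-S_Uh=\sum_kS_1\cdots S_{k-1}(h-S_kh)$, we have
\[
\|h-S_Uh\|\le\sum_{k=1}^{|U|}\kappa_0^{-k/2}\,\cE_k(h)^{1/2}\, ,
\]
and Cauchy--Schwarz gives the second claim.
\end{proof}

Let $r=\ell_i(\ve/2)$ and $t>0$. Take $f(x_i)$ with $|f|\le1$, and put
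$h=P_tf$ and $F=S_{\Ball_i(r)}h$. By the lemma, with $\Gamma=n\kappa_0^{-n}$,
\begin{equation}
F=F(x_{\sim i,r})\, ,\qquad|F|\le1\, ,\qquad\|h-F\|^2\le\Gamma\,\cE(h)\, .
\label{eq:Approx}
\end{equation}
Together with (\ref{eq:Spectral}), this yields
\begin{equation}
C^f(t)=\Cov(f,F)+\Cov(f,h-F)\le\frac\ve2+\sqrt{\frac{\Gamma\,C^f(t)}{et}}\, .
\end{equation}
If $C^f(t)>\ve$, the square root must exceed $C^f(t)/2$, and so
$t<4\Gamma/(e\,C^f(t))<4\Gamma/(e\ve)$. Since $f$ was arbitrary,
\begin{equation}
\tau_i(\ve)\le\frac{4\Gamma}{e\ve}\, .\label{eq:Upper}
\end{equation}
This is the first inequality in (\ref{eq:General}).

It remains to compare constants. Put $b=(1-e^{-1})^{-1}=1.58\ldots$, so that
$e^{C_2}=b/\kappa_0$ and $1/\log b<2.2<e$. Then $n\le b^n$, which gives the
second inequality in (\ref{eq:General}). If $n\ge2.2A$, then
$b^n\ge4/\ve>e$. As $z/\log z$ increases for $z\ge e$, we get
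\[
\frac{4n}{e\ve}\le\frac ne\cdot\frac{A\,b^n}{n\log b}\le A\,b^n\, ,
\]
and hence $\tau_i(\ve)\le Ae^{C_2n}$. This proves (b), and also (a) when
$n\ge2.2A$. The case in which (\ref{eq:Cond}) holds and $n<2.2A$ is settled in
Appendix \ref{app:Thin}.
\qed

\appendix

\section{The prefactor for thin balls}
\label{app:Thin}

Assume (\ref{eq:Cond}) and $n<2.2A$. We show that $\tau_i(\ve)\le Ae^{C_2n}$.
The ball is now so thin that correlations can cross it only if $\kappa_0$ is
not too large, and it then pays to overwrite its two halves separately.

Let $\ell=\ell_i(|\cX|\sqrt{2\ve})$ and $r=\ell_i(\ve/2)\ge\ell$. Condition
(\ref{eq:Cond}) reads $4/\ve<2^{\ell+1}$, so
\begin{equation}
n<1.525\,(\ell+1)\, ,\qquad G_i(\ell-1)>\sqrt{8\ve}>2^{2-\ell/2}\, .
\label{eq:Thin}
\end{equation}
Since $G_i\le1$, we have $\ell\ge5$. Since $G_i(r-1)>0$, the spheres
$\Sigma_k=\{j:\,d_{ij}=k\}$ are non-empty for $k\le r$. In particular
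$n\ge\ell+1$.

\medskip
\underline{Step 1: $\kappa_0\le9/16$.}
Let $q$ be the number of singletons among $\Sigma_0,\dots,\Sigma_{\ell-1}$.
Then $n\ge2\ell-q+1$, so $q>0.475\,\ell-0.525$.

Given $f(x_i)$ with $|f|\le1$, let $g_0=f$, and let $g_{k+1}$ be the
conditional mean of $g_k$ given $x_{\sim i,k}$. By the Markov property, $g_k$
depends only on $x_{\Sigma_k}$. The oscillation $\max g_k-\min g_k$ does not
increase with $k$. If $\Sigma_k=\{j\}$, passing to $g_{k+1}$ multiplies it by
at most $1-\kappa_0$. Indeed, the law of $x_j$ given all other spins is
invariant under an update at $j$, and so gives mass at least $\kappa_0$ to
$x_j^*$. By averaging, so does its law given $x_{\sim i,k}$.

Thus $g_\ell$ has oscillation at most $2(1-\kappa_0)^q$. Since
$\Cov(f,F)=\Cov(g_\ell,F)$ for every $F(x_{\sim i,\ell-1})$, we get
$G_i(\ell-1)\le(1-\kappa_0)^q$. If $\kappa_0>9/16$, this is at most
$2^{-1.1q}<2^{2-\ell/2}$, contrary to (\ref{eq:Thin}).

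\medskip
\underline{Step 2: a smaller $\Gamma$.}
Let $s=\lfloor r/2\rfloor\ge(\ell-1)/2$. Split $\Ball_i(r)$ into
$I=\Ball_i(s-1)$, $M=\Sigma_s$ and $O=\Ball_i(r)\setminus\Ball_i(s)$, so that
$|I|,|O|\ge s$. Let $\Pi$ be the conditional expectation given the spins
outside $I$. With $h=P_tf$ as before, take $F=S_M\Pi S_Oh$. By the Markov
property,
\[
F(x)=\sum_{z_I}\mu(z_I\,|\,x_M^*)\,h(z_I,x_M^*,x_O^*,x_{\sim i,r})\, ,
\]
so $F$ depends only on $x_{\sim i,r}$ and $|F|\le1$. Moreover
\[
h-F=(h-S_Mh)+S_M(h-\Pi h)+S_M\Pi(h-S_Oh)\, .
\]
The operator $\Pi$ is the orthogonal projection onto functions that do not
depend on $x_I$. Hence it is a contraction, and $\|h-\Pi h\|\le\|h-S_Ih\|$. By
Lemma \ref{lemma:Reset}, the three terms have squared norms at most
$\kappa_0^{s-n}(1-\kappa_0)^{-1}\sum_{j\in U}\cE_j(h)$, with $U=M,I,O$
respectively. These sets are disjoint, so (\ref{eq:Approx}) holds with
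\[
\Gamma=\frac{3\,\kappa_0^{s-n}}{1-\kappa_0}
\le\frac{64}7\Big(\frac34\Big)^\ell\kappa_0^{-n}\, .
\]

Finally, the monotonicity of $z/\log z$ and $\ell\ge5$ give
$4/\ve\le A\,2^{\ell+1}/(6\log2)$. Equation (\ref{eq:Upper}), which used only
(\ref{eq:Approx}), therefore yields
\[
\tau_i(\ve)\le2\,(3/2)^\ell A\,\kappa_0^{-n}
\le b^{\ell+1}A\,\kappa_0^{-n}\le A\,e^{C_2n}\, .
\]
The middle step uses $b>3/2$ and $b^6>2\,(3/2)^5$.
\qed

\section{Proof of Proposition \ref{propo:Example}}
\label{app:Example}

Since $\sigma$ is independent of $y$, we have $G_i\equiv0$ and
$\ell_i(\ve)=0$. Under $\nu$, the indicator of $y=(+1,\dots,+1)$ has variance
$1/4$ and heat-bath Dirichlet form $m2^{-m-1}$. Hence $\lambda\le m2^{1-m}$.

The operator $H$ of the full system is
\[
Hh(\sigma,y)=a_\sigma H'h(\sigma,y)
+\frac{h(\sigma,y)-h(-\sigma,y)}{3+\phi(y)}\, .
\]
Writing $\ind_\pm$ for the indicator of $\sigma=\pm1$, we find
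\begin{equation}
H\big[\ind_\pm\,(3+\phi)\big]=a_\pm\lambda\,\ind_\pm\phi\pm\sigma\, .
\label{eq:Identity}
\end{equation}
Also $\<\phi\>=0$ and $\cE(\phi)=\frac34\lambda\|\phi\|^2$. So $H$ has an
eigenfunction $\chi$, with $\|\chi\|=1$ and eigenvalue
$0<\theta\le\frac34\lambda$, such that $\<\chi\phi\>\ne0$.

We claim that $\<\chi\sigma\>\ne0$. Suppose otherwise. Since $\<\chi\>=0$, we
then have $\<\chi\ind_\pm\>=0$, and the scalar product of (\ref{eq:Identity})
with $\chi$ gives
\[
(\theta-a_\pm\lambda)\,\<\chi\,\ind_\pm\phi\>=0\, .
\]
The two averages add up to $\<\chi\phi\>\ne0$, and $\theta<a_+\lambda$.
Therefore $\theta=a_-\lambda=\lambda/2$. On the other hand, both functions
$\chi(\pm1,\,\cdot\,)$ have mean zero under $\nu$, so the definition of
$\lambda$ gives
\[
\frac\lambda2=\cE(\chi)\ge\lambda\|\ind_+\chi\|^2
+\frac\lambda2\|\ind_-\chi\|^2+\cE_i(\chi)
=\frac\lambda2+\frac\lambda2\|\ind_+\chi\|^2+\cE_i(\chi)\, .
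\]
Thus $\chi$ vanishes when $\sigma=+1$ and does not depend on $\sigma$. This
means $\chi=0$, a contradiction.

With $c=\<\chi\sigma\>^2>0$, the spectral expansion now gives
$C_i(t)\ge c\,e^{-\theta t}$. Hence $\tau_i(\ve)\ge\theta^{-1}\log(c/\ve)$,
and the proposition follows from $\theta^{-1}\ge\lambda^{-1}\ge2^{m-1}/m$.
\qed

\end{document}
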